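# Universally Optimal Learning against Exactly Rational Attackers in Bayesian Stackelberg Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender that commits to a Moving Target Defense often has to learn its policy from a simulator. Sengupta and Kambhampati modeled this problem as a Bayesian Stackelberg Markov Game (BSMG) and stated that their Q-learning method converges to a Strong Stackelberg Equilibrium (SSE). That statement fails in general, and later learning guarantees either restrict the attacker or relax its best response. We give one learner with two guarantees. (1) In every BSMG, its policies and Q-values converge almost surely to an exact SSE at the optimal rate $\sqrt{\log\log N/N}$. (2) Against attackers who respond exactly, the policy it deploys is optimal game by game. At almost every game of every family defined by rational polynomial constraints, its payoff shortfall is either exponentially small or of order $(\log\log N/N)^{\alpha/2}$, for an exponent $\alpha$ that we characterize. In the latter case no learner does better by more than a constant factor, even one designed for that family. The exponent is at least $1$ for generic games and can equal $2^{-k}$ with $k+2$ states.

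## 1 Introduction

In Moving Target Defense (MTD), a system keeps changing its configuration so that an attacker's information goes stale. An attacker can still learn the rule behind the changes. The defender should therefore choose the rule that performs best once the attacker has adapted to it.

Sengupta and Kambhampati [1] introduced BSMGs to describe this problem when play is sequential and there are several attacker types. Their main theorem [1, Proposition 1] states that Bayesian Strong Stackelberg Q-learning (BSS-Q) converges to an SSE of any BSMG. It gives no rate. The statement is also false as it stands: solving a Stackelberg game at each state need not solve the Markov game, as Bucarey et al. [2] showed for value iteration.

Later work has not restored the general claim. Dynamic programming methods assume a known model and need special structure or leave a residual error [2–4]. Learning methods assume a myopic follower or work with approximate best responses [5–7].

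There are two difficulties. The SSE is a discontinuous function of the game, so an accurate model need not give an accurate policy. The defender's payoff is a discontinuous function of its policy, so an accurate policy need not earn the equilibrium payoff.

We settle both questions asymptotically. Our learner *reports* a profile that converges to an exact SSE in every BSMG, at the best possible rate. It also *deploys* a policy whose payoff against exact best responses improves as fast as that of any competing learner. The matching lower bound rests on a law of the iterated logarithm for data-dependent algebraic hypersurfaces.

These results are statistical. The learner is model-based, and we make no claim of computational efficiency. Its constants depend on the game, which we show is unavoidable.

Section 2 sets up the model. Section 3 gives the learner and the main theorem, Section 4 works out examples, and Section 5 discusses related work. All proofs are in the supplementary material.

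## 2 Bayesian Stackelberg Markov Games (BSMGs)

Following [1], a BSMG has:

- a finite state set $S$, a defender $\mathcal D$, and $t$ attacker types, where type $i$ has probability $\theta_i(s)$ in state $s$;
- finite action sets for the defender and for each type in each state;
- transition probabilities $\tau^i(s,a,b,s')$ when the defender plays $a$ and type $i$ plays $b$;
- mean rewards $U^{\mathcal D,i}(s,a,b)$ and $U^i(s,a,b)$ in $[-1,1]$, and a discount factor $\gamma\in[0,1)$.

We fix the states, actions, $\theta$, $\gamma$ and a start distribution $\mu$. A *game* is then the vector $p$ of mean rewards and transition probabilities. The games form a polytope $P\subset\mathbb R^d$. All norms are maximum norms.

A *profile* $z=(x,q)$ consists of a stationary mixed policy $x$ for the defender and a stationary deterministic policy $q_i$ for each type. We encode $q$ as a $0/1$ vector. The values of a profile, which the updates in [1] estimate, are the unique solution of

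$$
\begin{aligned}
Q^i(s,a,b)&=U^i(s,a,b)+\gamma\sum_{s'}\tau^i(s,a,b,s')V^i(s'),\\
V^i(s)&=\sum_a x(a|s)\,Q^i(s,a,q_i(s)),\\
Q^{\mathcal D,i}(s,a,b)&=U^{\mathcal D,i}(s,a,b)+\gamma\sum_{s'}\tau^i(s,a,b,s')V^{\mathcal D}(s'),\\
V^{\mathcal D}(s)&=\sum_i\theta_i(s)\sum_a x(a|s)\,Q^{\mathcal D,i}(s,a,q_i(s)).
\end{aligned}\tag{1}
$$

The *advantage* of action $b$ for type $i$ in state $s$ is $\sum_a x(a|s)Q^i(s,a,b)-V^i(s)$. By Bellman's criterion, $q$ is a best response to $x$ exactly when no advantage is positive. Define

$$
J_p(x,q)=\sum_s\mu(s)V^{\mathcal D}(s),\qquad
W_p(x)=\max_{q\text{ a best response to }x}J_p(x,q),\qquad
J^*(p)=\max_x W_p(x).
$$

An SSE is a profile in which $q$ is a best response and $J_p(x,q)=J^*(p)$. The best-response profiles form a nonempty compact set, and hence so do the SSEs. Let $z^*(p)=(x^*,q^*)$ be the lexicographically largest SSE, and let $Q^*(p)$ collect its Q-values.

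One may instead ask for a profile that is optimal from all states at once. Such a profile need not exist [2]. When one does and $\mu$ has full support, the two definitions agree.

A set is *semi-algebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semi-algebraic if its graph is.

**Lemma 1.** The maps $\Phi(p)=(z^*(p),Q^*(p))$, $J^*(p)$ and $W_p(x)$ are semi-algebraic. There are compact semi-algebraic sets

$$P=P_0\supseteq P_1\supseteq\dots\supseteq P_{d+1}=\emptyset,\qquad \dim P_1<\dim P,$$

such that, for each $p\in P_j\setminus P_{j+1}$, the restriction of $\Phi$ to $P_j$ is Lipschitz near $p$.

### 2.1 Modeling Structured Scenarios as Families of BSMGs

Security games are rarely generic. One vulnerability has the same impact in several configurations, and many transitions are impossible. A statement about almost every point of $P$ says nothing about such games.

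A *family* is a nonempty compact semi-algebraic set $\Sigma\subseteq P$. If $\Sigma$ has dimension $r$, "almost every game in $\Sigma$" refers to $r$-dimensional Hausdorff measure. A family is *rational* if it can be defined with rational coefficients. There are countably many rational families.

A defender that deploys a stationary policy $y$ against exactly rational attackers suffers the *shortfall*

$$\ell(p,y)=J^*(p)-W_p(y).$$

If it knew only that the game lies in $\Sigma$ within distance $\rho$ of $p$, the best it could guarantee would be

$$
\omega_\Sigma(p,\rho)=\inf_y\ \sup\{\ell(p',y):p'\in\Sigma,\ \|p'-p\|\le\rho\}.
$$

This function of $\rho$ is bounded, nonnegative and semi-algebraic. So either it vanishes for small $\rho$, in which case we set $\alpha=\infty$, or

$$
\omega_\Sigma(p,\rho)=(c_p+o(1))\,\rho^{\alpha}\qquad(\rho\downarrow0)\tag{2}
$$

for some $c_p>0$ and rational $\alpha\ge0$. We call $\alpha=\alpha_\Sigma(p)$ the *commitment exponent*.

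## 3 Strong Stackelberg Learning in BSMGs

As in [1], the defender simulates the attackers. A query $(s,i,a,b)$ returns a next state and two rewards in $[-1,1]$ with the correct means. Each tuple has its own i.i.d. sequence of answers, and these sequences are independent.

We assume only that every tuple is queried infinitely often. *Round $N$* ends when each tuple has been queried $N$ times. Under cyclic queries, or exploration that visits each tuple with positive frequency, this takes $O(N)$ queries.

A *learner* is any randomized rule that maps the first $N$ answers of all tuples to an output. Every adaptive method that makes $N$ queries is such a rule, so our lower bounds cover adaptive methods.

We first record why the method of [1] has to be replaced.

**Proposition 1.** There is a deterministic BSMG with one type and two non-terminal states in which $J^*=1$, while BSS-Q converges to a profile of value $1/4$. This holds for all learning rates in $(0,1]$ whose sum over the visits to each tuple diverges.

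Let $\hat p_N\in P$ be the empirical game formed from the first $N$ answers of each tuple. For $N\ge16$ put

$$\delta_N=2\sqrt{\log\log N/N}.$$

Our learner, BSS-C, refines a confidence set. It uses a list of families $\Sigma_1,\Sigma_2,\dots$ that starts with the nonempty sets among $P_0,\dots,P_d$, in that order. The rest may be any finite or countable collection. **By default, the list contains every rational family**, so the learner needs no knowledge of the game's structure.

Families are activated slowly. Let $\nu_j$ be a probability measure on $\Sigma_j$ with the same null sets as its Hausdorff measure, and let $\nu=\sum_j2^{-j}\nu_j$. Choose $16\le N_1<N_2<\cdots$ so that

$$
E_j=\{p\in P:0<\operatorname{dist}(p,\Sigma_j)\le2\delta_{N_j}\}
\quad\text{satisfies}\quad \nu(E_j)\le2^{-j}.\tag{3}
$$

This is possible because $E_j$ decreases to the empty set as $N_j\to\infty$.

> **Algorithm 1: BSS-C at the end of round $N$**
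>
> 1. Set $K\leftarrow\{p'\in P:\|p'-\hat p_N\|\le\delta_N\}$.
> 2. For each $j$ with $N_j\le N$, in increasing order: if $K\cap\Sigma_j\ne\emptyset$, set $K\leftarrow K\cap\Sigma_j$.
> 3. Choose $\tilde p\in K$ and **report** $((x_N,q_N),Q_N)=\Phi(\tilde p)$.
> 4. **Deploy** a policy $y_N$ that minimizes $\sup_{p'\in K}\ell(p',y)$ to within $e^{-N}$.

The set $K$ is never empty. For each $N$, the choices in lines 3 and 4 can be made semi-algebraically, and hence measurably.

The upper bounds below allow any reward noise in $[-1,1]$. Lower bounds need a specific noise model. In the *binary simulator* for $\Sigma$, a reward whose mean varies over $\Sigma$ takes values $\pm1$. All other rewards are deterministic, and the components of an answer are independent.

**Theorem 1 (Convergence Result).**

**(a) Exact equilibrium.** For every game $p$ there is a constant $C_p$ such that, almost surely, for all large $N$,

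$$
q_N=q^*\qquad\text{and}\qquad\|x_N-x^*\|+\|Q_N-Q^*\|\le C_p\,\delta_N .
$$

**(b) Payoff against exact responses.** For every listed family $\Sigma$ and almost every $p\in\Sigma$, almost surely, for all large $N$,

$$
\ell(p,y_N)\le\omega_\Sigma(p,2\delta_N)+e^{-N}.
$$

If the list is finite, this holds for every $p\in\Sigma$.

**(c) Optimality.** Take any family $\Sigma$ with its binary simulator, and any learner with outputs $y'_N$. For almost every $p\in\Sigma$ with $\alpha_\Sigma(p)<\infty$, there is $\kappa>0$ such that, almost surely,

$$
\limsup_{N\to\infty}\frac{\ell(p,y'_N)}{\omega_\Sigma(p,\kappa\delta_N)}\ge1 .
$$

Parts (b) and (c) remain true if $\ell$ is replaced throughout by any bounded nonnegative semi-algebraic loss.

The last sentence covers, for example, attackers who break ties against the defender.

**Corollary 1.** Fix a rational family with its binary simulator, and a competing learner. At almost every game in the family, the following hold almost surely.

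| Exponent | BSS-C | Competing learner |
|---|---|---|
| $\alpha=\infty$ | $\ell\le e^{-N}$ eventually | no lower bound claimed |
| $0<\alpha<\infty$ | $\limsup\ell/\delta_N^\alpha<\infty$ | $\limsup\ell/\delta_N^\alpha>0$ |
| $\alpha=0$ | $\limsup\ell=c_p$ | $\limsup\ell\ge c_p$ |

Thus, up to null sets, the SSE payoff can be earned in the limit exactly when $\alpha>0$. When $\alpha=0$, BSS-C attains the smallest possible asymptotic shortfall.

## 4 Examples

### Generic BSMGs

**Proposition 2.** For any number of states, actions and types, $\alpha_P(p)\ge1$ for almost every $p\in P$. At almost every game, therefore, BSS-C has shortfall $O(\delta_N)$ almost surely.

### Multi-stage Attacks

Structured games can behave very differently. Fix $k\ge1$, one attacker type and $\gamma=1/2$. There are states $s_0,\dots,s_k$, on which $\mu$ is uniform, and a terminal state with zero rewards.

In $s_j$ with $j\ge1$, the defender chooses $a\in\{0,1\}$. Write $\xi_j$ for the probability of $a=1$. The attacker has two actions:

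- *Stop* ends the game.
- *Probe* moves to $s_{j-1}$ with probability $1/2$. Otherwise it stays in $s_j$ if $a=0$ and ends the game if $a=1$.

Every action in $s_0$ ends the game. The defender is paid only when the attacker plays *stop*, and this payment is $1$ in $s_0,\dots,s_{k-1}$. We use two versions, each with an unknown parameter $v\in[0,1]$.

| Reward | Chain I | Chain II |
|---|---|---|
| Attacker, *stop* in $s_j$, $j\ge1$ | $a$ | $1-a$ |
| Attacker, *probe* in $s_j$, $j\ge1$ | $3a/4$ | $(1-a)/2$ |
| Defender, *stop* in $s_k$ | $1-a/4$ | $3/4+a/4$ |

In Chain I, the defender chooses $(a,a')\in\{0,1\}^2$ in $s_0$. There, *stop* pays the attacker $a$, and two other actions have mean rewards $a'-v$ and $v-a'$.

In Chain II, neither player has a choice in $s_0$. The attacker stops and receives mean reward $1-v$. Both chains use the binary simulator.

**Proposition 3.** In Chain I:

1. Every learner has $\limsup\|y'_N-x^*\|/\delta_N>0$ almost surely, for almost every $v$. So the rate in Theorem 1(a) is optimal.
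2. The commitment exponent is $2^{-k}$ for every $v\in(0,1)$.
3. If the defender must play $a=0$ in $s_0$, the exponent is $0$.

In this chain, locating the equilibrium to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ rounds. Earning its payoff to that accuracy takes about $\varepsilon^{-2^{k+1}}$ rounds.

### Comparison with Relaxed Best Responses

The usual remedy for discontinuity is to solve the empirical game while allowing the attacker a tolerance of the size of the estimation error [5–7]. The true SSE then stays feasible. So in every game, the returned profile has value at least $J^*-\widetilde O(N^{-1/2})$ with high probability. This property itself rules out the rate of Theorem 1(a).

**Proposition 4.** Suppose a learner returns profiles $z'_N=(x'_N,q'_N)$ such that, in every game of Chain II,

$$\Pr[J_p(z'_N)\ge J^*(p)-\varepsilon_N]\ge3/4,\qquad\text{where }\varepsilon_N=o(N^{-2^{-k}})$$

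does not depend on $v$. Then at $v=0$, for all large $N$,

$$\Pr\left[\|x'_N-x^*\|\ge\tfrac13N^{-2^{-k}}\right]\ge\tfrac12 .$$

The proof exhibits two games whose data are statistically close and whose SSE policies differ by order $N^{-2^{-k}}$. Hence no learner can satisfy Theorem 1(a) uniformly over games.

## 5 Discussion and Related Work

**Stackelberg Equilibria in Markov Games.** Vorobeychik and Singh [8] compute stationary commitments in a known game. Bucarey et al. [2] separate fixed points of the stage-game operator from SSEs, and identify classes where they agree. Proposition 1 is an instance of their observation, built on the familiar entry-deterrence game. Kudo and Akimoto [3] obtain monotone policy improvement with a known model. Jeong and Lee [4] bound the error of Stackelberg Q-value iteration up to a non-vanishing term.

**Learning to Commit.** The closest learning result is that of Bai et al. [5]. They prove uniform finite-sample bounds up to an unavoidable gap between exact and approximate responses. Zhong et al. [6] treat myopic followers and also approximate best responses. Gan et al. [7] learn history-dependent, approximately incentive-compatible policies. Uniform guarantees and ours answer different questions, as Proposition 4 shows. To our knowledge, Theorem 1 is the first result to give optimal convergence to an exact SSE in all BSMGs, or matching game-by-game rates against exact responses.

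**Sources of the Techniques.** Projecting perturbed data onto a nearby degenerate set to restore stability is an idea of Kahan [9], developed by Zeng [10]. Its statistical counterpart is Hodges' estimator. Voronin [11] obtains pointwise root-$N$ estimates for the values of degenerate linear programs.

Slowly enumerating hypotheses at the cost of a null set follows Cover [12]. Describing rates by a modulus follows Donoho and Liu [13]. Almost-everywhere lower bounds go back to Le Cam [14], and iterated-logarithm lower bounds for sequential tests to Farrell [15]. The shift argument in Proposition 2 is standard in parametric optimization [16]. Beck et al. [17] use repeated squaring to build ill-conditioned bilevel programs.

## 6 Conclusion

The convergence claimed in [1] can be achieved in every BSMG by a different learner, at the optimal almost-sure rate. The same learner has the optimal payoff rate against exactly rational attackers, at almost every game of every rational family. We leave open which classes of BSMGs admit these guarantees with efficient computation.

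# Supplementary Material

## Appendix A – Proofs

We use three standard facts of real algebraic geometry [18, 19] and Lévy's extension of the Borel–Cantelli lemma [20].

- **(F1)** A set defined by a first-order formula in real polynomial inequalities is semi-algebraic.
- **(F2)** Let $f$ be a semi-algebraic map on a nonempty compact semi-algebraic set $\Sigma$ of dimension $r$. There is a compact semi-algebraic $\Sigma'\subset\Sigma$ of dimension less than $r$ such that $\Sigma\setminus\Sigma'$ is an $r$-dimensional $C^2$ submanifold on which $f$ is $C^2$. (Take a $C^2$ cell decomposition. Remove the closures of the lower-dimensional cells and of the frontiers of the other cells.)
- **(F3)** A semi-algebraic function on $(0,1)$ either vanishes near $0$ or equals $(c+o(1))\rho^\alpha$ as $\rho\downarrow0$, with $c\ne0$ and $\alpha$ rational.
- **(F4)** Let $(\mathcal G_m)$ be a filtration and $A_m\in\mathcal G_{m+1}$. If $\sum_m\Pr(A_m\mid\mathcal G_m)=\infty$ almost surely, then almost surely infinitely many $A_m$ occur.

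### A.1 Lemma 1

The equations (1) are polynomial and have a unique solution. Best responses, maxima and lexicographic maxima are all described by first-order formulas. So (F1) gives the first claim.

Given a nonempty $P_j$, let $P_{j+1}$ be the exceptional set that (F2) provides for $\Phi|_{P_j}$. The dimension drops at each step, so $P_{d+1}=\emptyset$. Near a point of $P_j\setminus P_{j+1}$, the set $P_j$ is a $C^2$ submanifold and $\Phi|_{P_j}$ is $C^2$. It is therefore Lipschitz near that point. ∎

### A.2 Proposition 1

Take $\gamma=1/2$ and start in a state *gate*. Rewards are listed as (defender, attacker).

- In *gate*, only the attacker has a choice. *Leave* pays $(1,1/4)$ and ends the game. *Enter* pays $(0,0)$ and leads to *server*.
- In *server*, only the defender has a choice. *Keep running* pays $(1/2,1)$ and *shut down* pays $(0,0)$. Both end the game.

A commitment to *shut down* makes *leave* the unique best response, so $J^*=1$.

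BSS-Q updates each entry by $Q\leftarrow(1-\beta)Q+\beta(r+\gamma V(s'))$. Here $V(s')$ is the player's value in the SSE of the stage game given by the current Q-values, and it is zero at termination. Since $\sum\beta=\infty$, an entry converges to the limit of its targets whenever that limit exists.

The entries at *server* thus converge to the rewards. The stage solver eventually selects *keep running*, and the values there tend to $(1/2,1)$. At *gate*, the attacker's entries tend to $1/4$ for *leave* and $1/2$ for *enter*. The attacker eventually enters, and the resulting profile has value $1/4$. ∎

The limit is an SSE of every stage game but is not optimal from *gate*. So the example also contradicts the equivalence stated as Lemma 2 in the appendix of [1].

### A.3 Theorem 1(a) and (b)

Each coordinate of $\hat p_N$ is a mean of i.i.d. variables with variance at most $1$. By the law of the iterated logarithm, almost surely $\|\hat p_N-p\|\le\delta_N$ for all large $N$. For such $N$, the set in line 1 contains $p$ and lies within $2\delta_N$ of $p$.

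**(a)** Let $p\in P_j\setminus P_{j+1}$. For large $N$, the sets $P_0,\dots,P_j$ are active. They come first in the list and all contain $p$, so line 2 accepts each of them. Later steps only shrink $K$. Hence $\tilde p\in P_j$ and $\|\tilde p-p\|\le2\delta_N$.

Lemma 1 gives $\|\Phi(\tilde p)-\Phi(p)\|=O(\delta_N)$, with a constant depending only on $p$. Since $q_N$ and $q^*$ are $0/1$ vectors, they are eventually equal.

**(b)** By (3) and the Borel–Cantelli lemma, $\nu$-almost every $p$ lies in only finitely many $E_j$. This includes almost every game of each listed family. If the list is finite, it includes every game. Fix such a $p\in\Sigma$.

We claim that, for large $N$, every active $\Sigma_j$ with $\operatorname{dist}(p,\Sigma_j)\le2\delta_N$ contains $p$. Suppose such a $\Sigma_j$ does not. Since $\Sigma_j$ is closed and $\delta_N\le\delta_{N_j}$, we have $p\in E_j$. Only finitely many indices have this property, and each has $\operatorname{dist}(p,\Sigma_j)>0$. For large $N$, all these distances exceed $2\delta_N$, which proves the claim.

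Every family accepted in line 2 has a point within $2\delta_N$ of $p$, so it contains $p$. Thus $p$ stays in $K$ throughout the loop. In particular, $\Sigma$ is accepted once it is active. The final set satisfies

$$p\in K\subseteq\{p'\in\Sigma:\|p'-p\|\le2\delta_N\}.$$

Line 4 now gives

$$
\ell(p,y_N)\le\sup_{p'\in K}\ell(p',y_N)\le\omega_\Sigma(p,2\delta_N)+e^{-N}.\qquad∎
$$

### A.4 Theorem 1(c)

A policy that beats the modulus places the true game close to an algebraic hypersurface determined by that policy. We show that no data-dependent hypersurface can stay so close. Write $Z(f)$ for the real zero set of a polynomial $f$. The distance to the empty set is infinite.

**Lemma 2.** For all $r,\Delta\ge1$ there is $\lambda\in(0,1)$ with the following property. For every nonzero polynomial $f$ on $\mathbb R^r$ of degree at most $\Delta$, every closed ball of radius $R$ contains a point at distance at least $4\lambda R$ from $Z(f)$.

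*Proof.* After translating and rescaling, assume that the ball is the unit ball and that $|f|$ has maximum $1$ on it, attained at $u$. All norms on the polynomials of degree at most $\Delta$ are equivalent. So $f$ is $L_0$-Lipschitz on the ball of radius $2$, for some $L_0=L_0(r,\Delta)\ge1$. It has no zero at distance less than $1/L_0$ from $u$. Take $\lambda=1/(4L_0)$. ∎

Let $\Omega\subset\mathbb R^r$, $r\ge1$, be a closed cube. Call a collection $(\pi_v)_{v\in\Omega}$ of strictly positive distributions on a finite set $O$ *regular* if:

- the map $v\mapsto\pi_v$ is $C^2$ on a neighborhood of $\Omega$;
- there is $L$ with $\|u-v\|\le L\|\pi_u-\pi_v\|$ for all $u,v\in\Omega$;
- the matrix $\sum_o\pi_v(o)\nabla_u^2\log\pi_u(o)$ is negative definite for all $u,v\in\Omega$.

**Lemma 3.** For every regular collection and every $\Delta$, there is $\kappa_0>0$ with the following property. Let $f_N$ be a nonzero polynomial of degree at most $\Delta$, chosen measurably from the first $N$ i.i.d. draws from $\pi_v$ and an independent random seed. Then for almost every $v\in\Omega$, almost surely,

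$$\operatorname{dist}(v,Z(f_N))\ge\kappa_0\delta_N\quad\text{for infinitely many }N.$$

*Proof.* Draw $v$ uniformly from $\Omega$. By Fubini's theorem, it suffices to prove the claim almost surely under the joint law of $v$, the seed and the data.

*Step 1: the likelihood.* Let $\Lambda_N(u)$ be the log-likelihood of the first $N$ draws, and let $\hat v_N$ maximize it over $\Omega$. Almost surely, $v$ is interior and the empirical distribution tends to $\pi_v$. Then $\Lambda_N/N$ converges uniformly to $\sum_o\pi_v(o)\log\pi_u(o)$, and the Hessians converge uniformly too.

The limit has the unique maximizer $u=v$. So $\hat v_N\to v$, and $\nabla\Lambda_N(\hat v_N)=0$ for large $N$. By regularity, compactness and Taylor's theorem, there are constants $c_1,C_1>0$, depending only on the collection, such that almost surely for all large $N$,

$$
c_1N\|u-\hat v_N\|^2\le\Lambda_N(\hat v_N)-\Lambda_N(u)\le C_1N\|u-\hat v_N\|^2
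\qquad(u\in\Omega).\tag{4}
$$

*Step 2: posterior mass away from the hypersurface.* Take $\lambda$ from Lemma 2 and an integer $M\ge1+16C_1L^2/\lambda^2$. For $m\ge3$ put

$$n_m=M^m,\qquad R_m=\sqrt{\frac{\log m}{4C_1n_m}},\qquad Z_m=Z(f_{n_m}).$$

Let $\mathcal G_m$ be generated by the seed and the first $n_m$ draws. Given $\mathcal G_m$, the density of $v$ on $\Omega$ is proportional to $e^{\Lambda_{n_m}}$.

Lemma 2 gives a point within $R_m$ of $\hat v_{n_m}$ at distance at least $4\lambda R_m$ from $Z_m$. The ball of radius $\lambda R_m$ around this point lies within $2R_m$ of $\hat v_{n_m}$, and hence in $\Omega$ for large $m$. All its points are at distance at least $3\lambda R_m$ from $Z_m$. By (4), almost surely for all large $m$,

$$
\Pr\big(\operatorname{dist}(v,Z_m)\ge3\lambda R_m\mid\mathcal G_m\big)
\ge\frac{(2\lambda R_m)^r\,e^{-4C_1n_mR_m^2}}{\int_{\mathbb R^r}e^{-c_1n_m\|u\|^2}\,du}
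=c_2\frac{(\log m)^{r/2}}{m},\tag{5}
$$

where $c_2>0$ is a constant.

*Step 3: passing to observable events.* The events in (5) involve $v$, so (F4) does not apply to them directly. Let $\bar\pi_m$ be the empirical distribution of draws $n_m+1,\dots,n_{m+1}$, and let $\tilde v_m\in\Omega$ minimize $\|\pi_u-\bar\pi_m\|$. Then $\|\tilde v_m-v\|\le2L\|\bar\pi_m-\pi_v\|$. Hoeffding's inequality and the choice of $M$ give

$$
\Pr\big(\|\tilde v_m-v\|>\lambda R_m\mid v,\mathcal G_m\big)
\le2|O|\exp\Big(-\frac{(M-1)n_m\lambda^2R_m^2}{2L^2}\Big)\le\frac{2|O|}{m^2}.\tag{6}
$$

The event $A_m=\{\operatorname{dist}(\tilde v_m,Z_m)\ge2\lambda R_m\}$ belongs to $\mathcal G_{m+1}$. By (5) and (6), almost surely $\Pr(A_m\mid\mathcal G_m)\ge c_2/(2m)$ for all large $m$. So infinitely many $A_m$ occur, by (F4).

By (6) and the Borel–Cantelli lemma, $\|\tilde v_m-v\|\le\lambda R_m$ for all large $m$. Hence $\operatorname{dist}(v,Z_m)\ge\lambda R_m$ infinitely often. Since $R_m/\delta_{n_m}\to1/(4\sqrt{C_1})$, we may take $\kappa_0=\lambda/(5\sqrt{C_1})$. ∎

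*Proof of Theorem 1(c).* If $\Sigma$ is finite, then $\alpha=\infty$ everywhere and there is nothing to prove. Let $r=\dim\Sigma\ge1$.

*Step 1: reduction to a regular collection.* The $n$th answers of all tuples together form one draw from a distribution $\pi$ on a finite set. On $\Sigma$, its probabilities are polynomials in $p$. Conversely, $p$ is a linear function of $\pi$, because its coordinates are means.

Apply (F2) to the indicator vector of the support of $\pi$. Outside a null set $\Sigma'$, the family is a $C^2$ manifold on which this support is locally constant.

Near any point of $\Sigma\setminus\Sigma'$, some $r$ coordinates $v$ of $p$ form a chart. Its inverse $\psi$ is semi-algebraic and $C^2$, and $\|v-v'\|\le\|\psi(v)-\psi(v')\|$. Write $\pi_v$ for the distribution at $\psi(v)$, restricted to its support.

Since $v$ is a linear function of $\pi_v$, the second regularity condition holds and $v\mapsto\pi_v$ has an injective derivative. At $u=v$, the matrix in the third condition equals

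$$-\sum_o\frac{\nabla\pi_v(o)\nabla\pi_v(o)^{\top}}{\pi_v(o)},$$

which is therefore negative definite. By continuity, the collection is regular on a small cube $\Omega$ around the point. The images of the interiors of countably many such cubes cover $\Sigma\setminus\Sigma'$, and each $\psi$ maps null sets to null sets. So it suffices to treat one cube.

*Step 2: from policies to hypersurfaces.* The set

$$\{(v,y,\varepsilon):v\in\Omega,\ \ell(\psi(v),y)\le\varepsilon\}$$

is semi-algebraic. Membership in it is determined by the signs of finitely many polynomials $g_l(v,y,\varepsilon)$. For fixed $(y,\varepsilon)$, let $f^{y,\varepsilon}$ be the product of those $g_l(\cdot,y,\varepsilon)$ that are not identically zero. This is a nonzero polynomial whose degree is at most some $\Delta$ independent of $(y,\varepsilon)$.

No sign changes along a segment that avoids $Z(f^{y,\varepsilon})$. Hence, for $v,v'\in\Omega$,

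$$
\ell(\psi(v),y)\le\varepsilon<\ell(\psi(v'),y)
\quad\Longrightarrow\quad
\operatorname{dist}(v,Z(f^{y,\varepsilon}))\le\|v-v'\|.\tag{7}
$$

*Step 3: conclusion.* Put $\kappa=\kappa_0/2$. For rational $c>0$ and $\alpha\ge0$, apply Lemma 3 to

$$f_N=f^{y'_N,\varepsilon_N},\qquad\varepsilon_N=c(\kappa\delta_N)^\alpha .$$

There are countably many pairs $(c,\alpha)$. So for almost every interior $v$, the conclusion of Lemma 3 holds almost surely for all of them.

Fix such a $v$, let $p=\psi(v)$ satisfy (2) with exponent $\alpha$, and take a rational $c\in(0,c_p)$. For large $N$ we have $\omega_\Sigma(p,\kappa\delta_N)>\varepsilon_N$. So some $p'\in\Sigma$ within $\kappa\delta_N$ of $p$ has $\ell(p',y'_N)>\varepsilon_N$. For large $N$, this game is $\psi(v')$ for some $v'\in\Omega$ with $\|v'-v\|\le\kappa\delta_N$.

If $\ell(p,y'_N)\le\varepsilon_N$, then (7) gives $\operatorname{dist}(v,Z(f_N))\le\kappa\delta_N<\kappa_0\delta_N$. By Lemma 3, this fails for infinitely many $N$. Therefore

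$$\limsup_N\frac{\ell(p,y'_N)}{\omega_\Sigma(p,\kappa\delta_N)}\ge\frac{c}{c_p}.$$

Let $c\uparrow c_p$ through the rationals. ∎

The proofs of (b) and (c) used only that $\ell$ is bounded, nonnegative and semi-algebraic. Corollary 1 follows by substituting (2) into (b) and (c), and applying (c) to BSS-C itself for the equality in the last row.

### A.5 Proposition 2

Fix $q$. Let $F_{p,q}(\sigma)$ be the maximum of $J_p(x,q)$ over those $x$ for which every action $b\ne q_i(s)$ has advantage at most $\sigma$. Set it to $-\infty$ if there is no such $x$. This function is nondecreasing in $\sigma\in\mathbb R$. So at almost every $\sigma$, it either equals $-\infty$ or is finite nearby and differentiable. Call such a point *good*.

Add $h$ to every $U^i(s,a,b)$ with $b\ne q_i(s)$. This leaves $V^i$ and $J_p(x,q)$ unchanged and replaces $F_{p,q}(\sigma)$ by $F_{p,q}(\sigma-h)$. By Fubini's theorem along this direction, $0$ is good for almost every $p$. (If there is no such $b$, the function is constant.) There are finitely many $q$, so almost every $p$ has $0$ good for all $q$ and lies outside $P_1$.

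Fix such a $p$ and take $q=q^*$. Then $F_{p,q}(0)=J^*(p)$, and so $F_{p,q}(-\sigma)\ge J^*(p)-O(\sigma)$ as $\sigma\downarrow0$.

The solutions of (1) are rational functions whose denominators do not vanish on the compact set of games and profiles. Hence $J$ and all advantages are $L_1$-Lipschitz in the game for some $L_1$, uniformly in the profile.

Let $x$ attain $F_{p,q}(-L_1\rho)$. In every game $p'$ within $\rho$ of $p$, the policy $q$ is still a best response to $x$. So $W_{p'}(x)\ge J^*(p)-O(\rho)$. Since $p\notin P_1$, Lemma 1 gives $J^*(p')\le J^*(p)+O(\rho)$. Thus $\omega_P(p,\rho)=O(\rho)$, and Theorem 1(b) gives the bound on the shortfall. ∎

### A.6 Propositions 3 and 4

In both chains the defender is paid at most once. So $V^{\mathcal D}\le1$ everywhere, and $V^{\mathcal D}\le1/2$ in any state where the attacker does not stop. Let $q^\circ$ be the policy that always stops. Then

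$$
(k+1)J_p(x,q)\ \begin{cases}
=k+1-\xi_k/4&\text{if }q=q^\circ\text{ in Chain I},\\
=k+3/4+\xi_k/4&\text{if }q=q^\circ\text{ in Chain II},\\
\le k+1/2&\text{if }q\ne q^\circ.
\end{cases}\tag{8}
$$

Let $V$ be the attacker's value under $q^\circ$, and let $\bar r_j$ be its expected immediate reward for probing in $s_j$. The advantage of probing there is

$$
\bar r_j+\tfrac14V(s_{j-1})+\tfrac14(1-\xi_j)V(s_j)-V(s_j).\tag{9}
$$

*Proof of Proposition 3.* Let $\xi_0$ and $w$ be the means of $a$ and $a'$ in $s_0$. Then $V(s_j)=\xi_j$ for all $j$, and (9) equals $(\xi_{j-1}-\xi_j^2)/4$. So $q^\circ$ is a best response exactly when

$$|w-v|\le\xi_0\qquad\text{and}\qquad\xi_{j-1}\le\xi_j^2\quad(1\le j\le k).$$

By (8), $J^*=1$, and the unique SSE policy has $w=v$ and all $\xi_j=0$. The games with parameters $v$ and $v'$ are at distance $|v-v'|$, and so are their SSE policies. Fix $v\in(0,1)$ and $0<\rho\le\min(v,1-v)$.

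1. For the loss $\|y-x^*(p)\|$, the modulus equals $\rho$. Theorem 1(c) gives the claim.

2. A policy that makes $q^\circ$ a best response for every $v'\in[v-\rho,v+\rho]$ has $\xi_0\ge\rho$, and hence $\xi_k\ge\rho^{2^{-k}}$. The choice $w=v$, $\xi_j=\rho^{2^{-j}}$ attains equality. By (8), any policy without this property has shortfall at least $1/(2(k+1))$ at some such $v'$. Therefore
$$\omega_\Sigma(p,\rho)=\frac{\rho^{2^{-k}}}{4(k+1)}.$$

3. If $\xi_0=0$ is forced, then still $J^*=1$, but no policy makes $q^\circ$ a best response for two different parameters. So $\omega_\Sigma(p,\rho)\ge1/(2(k+1))$ for all $\rho>0$. ∎

*Proof of Proposition 4.* Put $\xi_0=v$. Then $V(s_j)=1-\xi_j$ for all $j$, and (9) equals $(\xi_j^2-\xi_{j-1})/4$. So $q^\circ$ is a best response exactly when $\xi_j^2\le\xi_{j-1}$ for all $j\ge1$. By (8), the unique SSE policy has $\xi_j=v^{2^{-j}}$.

Take $v=1/(2N)$. For large $N$, we have $4(k+1)\varepsilon_N\le v^{2^{-k}}/2$. By (8), every profile of value at least $J^*-\varepsilon_N$ then has $q=q^\circ$ and

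$$\xi_k\ge\tfrac12v^{2^{-k}}\ge\tfrac13N^{-2^{-k}}.$$

The learner returns such a profile with probability at least $3/4$.

This game differs from the game with $v=0$ only in the attacker's reward in $s_0$, which is $-1$ with probability $v/2$ instead of $0$. So the laws of the first $N$ rounds differ by at most $Nv/2=1/4$ in total variation. In the game with $v=0$, the learner therefore returns $\xi_k\ge\frac13N^{-2^{-k}}$ with probability at least $1/2$. The SSE of that game has $\xi_k=0$. ∎
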